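\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\makeatletter
\renewcommand{\@seccntformat}[1]{\csname the#1\endcsname.\enspace}
\makeatother
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\begin{center}
{\bf Stein's phenomenon for mean-mixtures of normal distributions\\ with unknown skewness}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\sc Abstract}
\end{center}
{\small
We consider estimation of the mean under quadratic loss, and plug-in prediction under Kullback-Leibler loss, from $n$ observations of a $d$-variate mean mixture of normal distributions. The normal component has known covariance, while the perturbation vector and the mixing distribution are unknown. For log-concave mixing, which includes the skew-normal model, we prove that the sample mean is inadmissible if and only if $d\geq 4$ and $n\geq 2$. The dominating estimator needs neither the direction of the perturbation nor a bound on its size. If two-point mixing distributions with unknown weights are allowed, the sample mean is admissible in every dimension. With log-concave mixing on a known $k$-dimensional subspace, it is inadmissible if and only if $d\geq k+3$. As a consequence, it is admissible for all $d$ and $n$ over the log-concave densities with unrestricted covariance, and even over those within any given positive total variation distance of normality.
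}

\section{Introduction}

This paper concerns shrinkage for mean mixtures of normal (MMN) distributions. These are the laws of $\theta+Va+\Sigma^{1/2}Z$, where $Z$ is standard normal in $\R^d$, $V$ is an independent scalar mixing variable, and $a$ is a perturbation vector. They are a standard way of modelling asymmetry (e.g., \cite{abdi}), and half-normal mixing gives the skew-normal family of \cite{azz}.

Stein \cite{stein56} showed that the usual estimator of a normal mean is inadmissible exactly when $d\geq3$. The phenomenon is widely regarded as robust. It extends to general location families \cite{brown66}, to spherically symmetric models with unknown scale (see \cite{fsw}), and to normal models with a completely unknown covariance matrix \cite{gleser}. For skewed models, Kubokawa, Strawderman and Yuasa \cite{ksy} found improved point estimators, and Bhagwat and Marchand \cite{bm} found improved predictive densities. Both works take $a$ as known and require $d\geq4$. The improvements act on the $d-1$ normal coordinates left after the direction of $a$ is removed, and so the gain does not depend on the law of $V$.

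Two questions arise. Can one still improve when $a$ is unknown, as it usually is? And is the fourth dimension really needed when the law of $V$ is unknown? The available methods do not answer them. For $\Sigma=I_d$, the covariance matrix $\Gamma$ of an observation satisfies $\tr\Gamma/\lambda_{\max}(\Gamma)\to1$ as $\|a\|\to\infty$, whereas spherically symmetric shrinkage needs this ratio to exceed $2$, even for normal data \cite{bock}. The non-Gaussian risk bounds of Fathi et al.\ \cite{fathi} dispense with symmetry, but tune the James-Stein estimator with information on the covariance or on a Stein kernel. Methods that estimate $\Gamma$, as in \cite{gleser}, use the independence of the sample mean and the residuals, which skewness destroys. On the other side, Stein's phenomenon is known to be absent from problems with finite sample spaces \cite{johnson,gutmann}, and the sample mean is admissible in fully nonparametric models \cite{mgv}. Those arguments rest on finitely supported distributions, and an MMN family contains none.

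We answer both questions for the estimation of the mean under quadratic loss, with $\Sigma$ known.
\begin{enumerate}
\item[{\bf (i)}] For $d\geq4$ and $n\geq2$, a single estimator dominates the sample mean $\bar X$ for all $\theta$, all $a$, and all mixing distributions whose standardized density is at most $\kappa/(1+|v|)$, with $\kappa$ given (Theorem \ref{thmdom}). The value $\kappa=4$ covers every log-concave mixing density.
\item[{\bf (ii)}] If the mixing distribution is an unknown log-concave law on a known $k$-dimensional subspace, $\bar X$ is inadmissible if and only if $d\geq k+3$ (Theorem \ref{thmknown}). The case $k=1$ shows that four dimensions are needed, even when the direction of $a$ is known. The case $k=d$ implies that $\bar X$ is admissible, in every dimension, over the log-concave densities with unrestricted covariance, and over arbitrarily thin neighbourhoods of the normal family within that class (Corollary \ref{corlc}).
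\item[{\bf (iii)}] With $a$ unknown, $\bar X$ is admissible in every dimension if two-point mixing with unknown weights is allowed, or if $n=1$ and exponential mixing is allowed (Theorem \ref{thmunknown}). So {\bf (i)} needs both a second observation and some restriction on the mixing.
\end{enumerate}
The estimator in {\bf (i)} uses a differential operator which reproduces in expectation the projection of \cite{ksy,bm}, without estimating $a$.

The paper is organized as follows. Section 2 presents the model, two general facts on admissibility, and the link with predictive density estimation. Section 3 contains the dominance result. Section 4 contains the admissibility results, and ends with the exact answer for log-concave mixing (Corollary \ref{cormain}). Section 5 gives illustrations.

\section{Preliminary results and definitions}

We write $\phi$ for the $N(0,1)$ density and $\jb{x}=(1+\|x\|^2)^{1/2}$. All distributions considered have finite second moments.

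\subsection{The model}

\begin{definition}
We write $X\sim MMN_d(\theta,a,\Sigma,\mathcal L)$ if $X=\theta+Va+\Sigma^{1/2}Z$, where $V\sim\mathcal L$ and $Z\sim N_d(0,I_d)$ are independent, $\theta,a\in\R^d$, and $\Sigma$ is positive definite. The normal case $a=0$ is included.
\end{definition}

We observe an i.i.d.\ sample $X_1,\dots,X_n$, with $\Sigma$ known. When $\mathcal L$ is unknown, $\theta$ is not identifiable, and we estimate the mean $\mu=\theta+\E(V)a$. Multiplying the data by $\Sigma^{-1/2}$, we take $\Sigma=I_d$ from now on.

\begin{definition}
For $\kappa\geq1$, $\mathcal M_\kappa$ is the class of mixing distributions for which $(V-\E V)/\mathrm{sd}(V)$ has a density $f_0$ with
\[
f_0(v)\leq\frac{\kappa}{1+|v|}\,,\qquad v\in\R .
\]
The family $\cP_\kappa$ consists of all $MMN_d(\theta,a,I_d,\mathcal L)$ distributions with $\theta,a\in\R^d$ and $\mathcal L\in\mathcal M_\kappa$. The family $\cP_{lc}$ is defined in the same way, with $\mathcal L$ having a log-concave density.
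\end{definition}

\begin{lemma}\label{lemlc}
We have $\cP_{lc}\subset\cP_4$.
\end{lemma}
\noindent{\bf Proof.} A log-concave density $f_0$ with mean $0$ and variance $1$ is bounded by $1$ \cite[Lemma 5.5]{lv}. It is unimodal, and a mode $m$ satisfies $|m|\leq\sqrt3$ \cite{jr}. Unimodality gives $|v-m|f_0(v)\leq1$. Hence $(1+|v|)f_0(v)\leq2+\sqrt3<4$. \qed

\medskip
A sample from a member of $\cP_\kappa$ can be written as
\begin{equation}\label{canon}
X_i=\mu+T_i\,u+Z_i\,,\qquad \|u\|=1,\quad \E T_i=0,\quad \E T_i^2=\tau^2,
\end{equation}
where $\tau=\|a\|\,\mathrm{sd}(V)$ and all the $T_i$ and $Z_i$ are independent. Either $\tau=0$, or the $T_i$ have a density $f$ with
\begin{equation}\label{dens}
f(t)\leq\frac{\kappa}{\tau+|t|}\,.
\end{equation}

\subsection{The estimation problem}

The risk of an estimator $\delta$ is $R(P,\delta)=\E_P\|\delta-\mu\|^2$. For $\delta=\bar X+g$, with $g$ a function of the whole sample, we set
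\[
\Delta_P(g)=R(P,\bar X+g)-R(P,\bar X)=\E_P\big\{2(\bar X-\mu)^\top g+\|g\|^2\big\}.
\]
By the triangle inequality in $L^2$,
\begin{equation}\label{apriori}
\Delta_P(g)\leq0\quad\Longrightarrow\quad \E_P\|g\|^2\leq 4R(P,\bar X)=\frac4n\,\tr\Cov_P(X_1).
\end{equation}

\begin{lemma}\label{lemadm}
Let $\cP$ be a family of absolutely continuous distributions on $\R^d$ which contains a normal distribution $P_0$.
\begin{enumerate}
\item[{\bf (a)}] $\bar X$ is admissible over $\cP$ if and only if every $g$ with $\Delta_P(g)\leq0$ for all $P\in\cP$ vanishes Lebesgue-a.e. In that case, $\bar X$ is admissible over every larger family of absolutely continuous distributions.
\item[{\bf (b)}] Suppose that $\bar X$ is admissible over $\cP$, and that all densities in $\cP$ are positive and continuous. If $\limsup_j\Delta_P(g_j)\leq0$ for every $P\in\cP$, then $\E_P\{(\bar X-\mu)^\top g_j\}\to0$ for every $P\in\cP$.
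\end{enumerate}
\end{lemma}
\noindent{\bf Proof.} {\bf (a)} The condition is clearly sufficient, and it is inherited by larger families. If it fails for some $g$, then $\Delta_P(g/2)=\frac12\Delta_P(g)-\frac14\E_P\|g\|^2$ is nonpositive on $\cP$ and negative at $P_0$.

{\bf (b)} For each $P$, the sequence $(g_j)$ is eventually bounded in $L^2(P^n)$. Any subsequence has a further subsequence that converges weakly in $L^2(P_0^n)$, to $g$ say. The densities of $P$ and $P_0$ are comparable on compact sets, and bounded functions of compact support are dense in $L^2(P^n)$. Hence the same subsequence converges weakly to $g$ in every $L^2(P^n)$. Weak lower semicontinuity of the norm gives $\Delta_P(g)\leq0$ for all $P$, so $g=0$ by part {\bf (a)}. Thus $g_j\to0$ weakly in every $L^2(P^n)$. \qed

\begin{remark}
Admissibility is the same for all losses $(\delta-\mu)^\top Q(\delta-\mu)$ with $Q$ fixed and positive definite. Indeed, if $\bar X+g$ dominates $\bar X$ for $Q_1$, then $\bar X+cQ_2^{-1}Q_1g$ does so for $Q_2$ whenever $c>0$ and $cQ_1Q_2^{-1}Q_1\leq Q_1$. This device is due to Shinozaki (see \cite{rao}).
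\end{remark}

\subsection{The prediction problem}

Let $Y$ be a further observation from $P$, which is assumed to have a bounded density $p$. The Kullback-Leibler (KL) risk of a predictive density $\hat q$ is $R_{KL}(P,\hat q)=\E_P\log\{p(Y)/\hat q(Y)\}$. Part {\bf (a)} below is the familiar duality for plug-in densities (e.g., \cite{fmrs}).

\begin{lemma}\label{lempred}
Let $\E_P\|g\|^2<\infty$ and $\gamma>0$.
\begin{enumerate}
\item[{\bf (a)}] The KL risk of the $N_d(\bar X+g,\gamma I_d)$ density minus that of the $N_d(\bar X,\gamma I_d)$ density equals $\Delta_P(g)/(2\gamma)$.
\item[{\bf (b)}] Let $q$ be an MMN density with $M(t)=\int e^{t^\top y}q(y)\,dy\leq e^{\gamma\|t\|^2/2}$ for all $t$, and set
\[
\hat q_g(y)=q(y-\bar X)\,\frac{\exp\{g^\top(y-\bar X)/\gamma\}}{M(g/\gamma)}\,.
\]
Then $R_{KL}(P,\hat q_g)-R_{KL}(P,\hat q_0)\leq\Delta_P(g)/(2\gamma)$.
\end{enumerate}
\end{lemma}
\noindent{\bf Proof.} By Jensen's inequality, $-\log q$ grows at most quadratically, so $\hat q_0$ has finite risk. Since $Y$ is independent of the sample and has mean $\mu$,
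\[
\E_P\log\frac{\hat q_0(Y)}{\hat q_g(Y)}=\E_P\Big\{\frac{(\bar X-\mu)^\top g}{\gamma}+\log M(g/\gamma)\Big\}\leq\frac{\Delta_P(g)}{2\gamma}\,.
\]
For the $N_d(0,\gamma I_d)$ density $q$ equality holds, and this is part {\bf (a)}. \qed

\section{Dominance results}

In this section, $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

\subsection{Projecting without knowing the direction}

We work with functions of $(x,w)\in\R^d\times\R^d$, to be evaluated at $(X_1,X_1-X_2)$. Define the operators
\[
\mathcal D_i=w_i-\frac{\partial}{\partial x_i}-2\frac{\partial}{\partial w_i}\,,\qquad
(\mathcal AF)^{(i)}=\sum_{l=1}^d\big(\mathcal D_l\mathcal D_lF^{(i)}-\mathcal D_i\mathcal D_lF^{(l)}\big),
\]
where $w_i$ acts by multiplication and $F=(F^{(1)},\dots,F^{(d)})$ is a vector field. They involve no unknown parameter. In model (\ref{canon}), put
\[
W=T_1-T_2,\qquad \Pi=I_d-uu^\top,
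\]
and let $\E^*$ denote conditional expectation given $(T_1,T_2)$.

\begin{lemma}\label{lemop}
Let $F$ be smooth, with $F$ and all its derivatives polynomially bounded. With all functions evaluated at $(X_1,X_1-X_2)$,
\begin{align}
\E^*\mathcal AF&=W^2\,\Pi\,\E^*F,\label{op1}\\
\E^*\{(Z_1+Z_2)^\top F\}&=\E^*\dv_xF,\label{op2}\\
\E^*\{(Z_1+Z_2)^\top\mathcal AF\}&=W^2\,\E^*\tr(\Pi\,\nabla_xF).\label{op3}
\end{align}
\end{lemma}
\noindent{\bf Proof.} Given $(T_1,T_2)$, the vector $X_1-X_2$ is normal with mean $Wu$ and covariance $2I_d$, and its covariance with $X_1$ is $I_d$. Stein's identity \cite{stein81} therefore gives $\E^*\mathcal D_ih=Wu_i\,\E^*h$ for scalar $h$. Applying this twice yields (\ref{op1}). The vector $Z_1+Z_2$ has covariance $I_d$ with $X_1$ and $0$ with $X_1-X_2$, which yields (\ref{op2}). For (\ref{op3}), apply (\ref{op2}) to $\mathcal AF$, note that $\partial/\partial x_i$ commutes with $\mathcal A$, and apply (\ref{op1}) to $\partial F/\partial x_i$. \qed

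\medskip
By (\ref{op1}), the statistic $u^\top\mathcal AF$ has conditional mean zero, whatever $u$ may be. A correction of the form $\mathcal AF$ is therefore unaffected by skewness. It cannot dominate on its own, because its gain (\ref{op3}) vanishes for normal data. We combine it with an ordinary shrinkage term, which supplies a gain for normal data and fades when $X_1-X_2$ is large.

\subsection{A dominating estimator}

Set $\rho(x,w)=\jb{x}^{2/3}+\|w\|^2$ and
\[
F_j(x,w)=h_j(x,w)\,x,\qquad h_j(x,w)=\frac{1}{\jb{x}^2\,\rho(x,w)^j}\,,\qquad j=1,2.
\]
For $K\geq1$ and $\varepsilon>0$, let $H=F_2+K\mathcal AF_1$ and
\begin{equation}\label{est}
\delta_{K,\varepsilon}=\bar X-\frac{\varepsilon}{n}\cdot\frac1{n(n-1)}\sum_{i\neq l}H(X_i,X_i-X_l).
\end{equation}

\begin{theorem}\label{thmdom}
Let $d\geq4$, $n\geq2$ and $\kappa\geq1$. There exist $K_0\geq1$ and $c_0>0$, depending only on $d$, such that for $K\geq K_0\kappa^3$ and $0<\varepsilon\leq c_0/K^2$,
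\[
R(P,\bar X)-R(P,\delta_{K,\varepsilon})\;\geq\;\frac{c_0\,\varepsilon}{n^2\,(1+\|\mu\|^2+\tau^2)^{5/3}}\;>\;0\qquad\text{for all }P\in\cP_\kappa .
\]
\end{theorem}

The proof compares every term of the risk difference with two quantities. Write $r(t)=\jb{\mu+tu}$, $r_0=r(0)$, $r_1=r(T_1)$ and $\rho_1=r_1^{2/3}+W^2$, and define
\[
J_1=\E\,\frac{W^2}{r_1^2\,\rho_1}\,,\qquad J_2=\E\,\frac1{r_1^2\,\rho_1^2}\,.
\]
Note that $r\geq1$, and that both $r$ and $r^{1/3}$ are $1$-Lipschitz. The main step is the following bound on the interaction between the mixing and the ordinary shrinkage term $F_2$.

\begin{lemma}\label{lemdrift}
For $P\in\cP_\kappa$, the quantity $B=\E\{(T_1+T_2)\,u^\top F_2(X_1,X_1-X_2)\}$ satisfies $|B|\leq C\kappa^3J_1$.
\end{lemma}
\noindent{\bf Proof.} We may assume $\tau>0$. Let $S=\tau+|T_1|$ and
\[
J=\E\,\frac{S^2}{r_1^2\,(r_1^{2/3}+S^2)}\,.
\]
If $|t-T_1|\leq S/(8\kappa)$, then $\tau+|t|\geq7S/8$. By (\ref{dens}), the event $|W|\leq S/(8\kappa)$ thus has conditional probability at most $2/7$ given $T_1$. Outside this event, $W^2/\rho_1\geq(64\kappa^2)^{-1}S^2/(r_1^{2/3}+S^2)$. Hence $J\leq128\kappa^2J_1$, and it suffices to prove that $|B|\leq C\kappa J$.

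For $t,\omega\in\R$, let $\psi(t,\omega)=\E\,u^\top F_2(\mu+tu+Z_1,\ \omega u+Z_1-Z_2)$. Then $B=\E\{(T_1+T_2)\psi(T_1,W)\}$, and Lemma \ref{lemapp} in the Appendix gives
\begin{equation}\label{psi}
|\psi(t,\omega)|\leq\frac{C}{r(t)\,\{r(t)^{2/3}+\omega^2\}^2}\,,\qquad\|\nabla\psi(t,\omega)\|\leq\frac{C}{r(t)^{8/3}}\,.
\end{equation}
We split the expectation according to the event $\Omega=\{S\leq r_0^{1/3}/2\}$, which depends only on $T_1$.

\smallskip
\noindent{\it The contribution of $\Omega^c$.} Use $T_1+T_2=2T_2+W$, the bound $|t|f(t)\leq\kappa$, and $|W|\rho_1^{-2}\leq\rho_1^{-3/2}\leq1/r_1$. This gives
\[
\E\big\{|T_1+T_2|\,|\psi(T_1,W)|\;\big|\;T_1\big\}\leq\frac C{r_1}\Big\{2\kappa\int_\R\frac{d\omega}{(r_1^{2/3}+\omega^2)^2}+\frac1{r_1}\Big\}\leq\frac{C\kappa}{r_1^2}\,.
\]
On $\Omega^c$ we have $r_1^{1/3}\leq r_0^{1/3}+|T_1|\leq3S$, so that $S^2/(r_1^{2/3}+S^2)\geq1/10$. The contribution of $\Omega^c$ is therefore at most $C\kappa J$ in absolute value.

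\smallskip
\noindent{\it The contribution of $\Omega$.} This event is empty unless $\tau\leq r_0^{1/3}/2$, which we now assume. On $\Omega$ we have $r(t)\geq r_0/2$ for $|t|\leq|T_1|$, and (\ref{psi}) gives
\[
|\psi(T_1,W)-\psi(0,0)|\leq Cr_0^{-8/3}(|T_1|+|W|),\qquad|\psi(0,0)|\leq Cr_0^{-7/3}.
\]
Since $T_1$ and $T_2$ are independent and centred,
\[
\big|\E\{(T_1+T_2)\mathbb I_\Omega\}\big|=\big|\E\{T_1\mathbb I_{\Omega^c}\}\big|\leq2r_0^{-1/3}\,\E(|T_1|S)\leq4\tau^2r_0^{-1/3}.
\]
The contribution of $\Omega$ is thus at most $C\tau^2r_0^{-8/3}$ in absolute value. Finally, $|T_1|\leq2\tau$ with probability at least $3/4$, and then $r_1\leq2r_0$. As $S\geq\tau$,
\[
J\geq\frac34\cdot\frac1{4r_0^2}\cdot\frac{\tau^2}{(2r_0)^{2/3}+\tau^2}\geq\frac3{32}\,\tau^2r_0^{-8/3},
\]
which completes the proof. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{thmdom}.} Differentiation gives
\[
\nabla_xh_j=-e_j\,h_j\,\frac{x}{\jb{x}^2}\,,\qquad\text{with }\ e_j=2+\frac{2j}3\,\frac{\jb{x}^{2/3}}{\rho}\leq2+\frac{2j}3\,.
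\]
For an orthogonal projection $\Pi_0$ of rank $m$, it follows that $\tr(\Pi_0\nabla_xF_j)\geq(m-2-2j/3)\,h_j$. Since $d\geq4$,
\begin{equation}\label{divs}
\dv_xF_2\geq\Big(d-\frac{10}3\Big)h_2\geq\frac23\,h_2\,,\qquad\tr(\Pi\,\nabla_xF_1)\geq\Big(d-\frac{11}3\Big)h_1\geq\frac13\,h_1\,.
\end{equation}

Evaluate $H$ at $(X_1,X_1-X_2)$, and write $X_1+X_2-2\mu=(Z_1+Z_2)+(T_1+T_2)u$. By (\ref{op1}), $\E\{(T_1+T_2)u^\top\mathcal AF_1\}=0$. Now (\ref{op2}), (\ref{op3}) and (\ref{divs}), followed by Lemma \ref{lemapp}{\bf (a)} and Lemma \ref{lemdrift}, give
\begin{align*}
\E\{(X_1+X_2-2\mu)^\top H\}&\geq\frac23\,\E h_2+\frac K3\,\E(W^2h_1)+B\\
&\geq c\,(J_2+KJ_1)-C\kappa^3J_1 .
\end{align*}
With $K_0=1+C/c$ and $K\geq K_0\kappa^3$, we obtain
\begin{equation}\label{gain}
\E\{(X_1+X_2-2\mu)^\top H\}\geq c\,(J_1+J_2).
\end{equation}

Next, Lemma \ref{lemapp}{\bf (b)} shows that $\|H\|\leq CK\jb{w}^2\jb{x}^{-1}\rho^{-1}$. By Lemma \ref{lemapp}{\bf (a)} and the inequality $W^2\leq\rho_1$,
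\begin{equation}\label{cost}
\E\|H\|^2\leq CK^2\,\E\,\frac{1+W^4}{r_1^2\,\rho_1^2}\leq CK^2(J_1+J_2).
\end{equation}

By independence, $\E\{(\bar X-\mu)^\top H\}=n^{-1}\E\{(X_1+X_2-2\mu)^\top H\}$, and the same holds for every pair in (\ref{est}). By convexity, the average over pairs has second moment at most $\E\|H\|^2$. Hence (\ref{gain}) and (\ref{cost}) give
\[
n^2\{R(P,\bar X)-R(P,\delta_{K,\varepsilon})\}\geq(2c\,\varepsilon-CK^2\varepsilon^2)(J_1+J_2)\geq c\,\varepsilon\,(J_1+J_2)
\]
for $\varepsilon\leq c/(CK^2)$. Considering the cases $W^2\leq r_1^{2/3}$ and $W^2>r_1^{2/3}$ separately, we see that $W^2/\rho_1+\rho_1^{-2}\geq r_1^{-4/3}/4$. Jensen's inequality then yields
\[J_1+J_2\geq\tfrac14\,\E\,r_1^{-10/3}\geq\tfrac14\,(\E\,r_1^2)^{-5/3}=\tfrac14\,(1+\|\mu\|^2+\tau^2)^{-5/3},
\]
and the result follows. \qed

\section{Admissibility results}

The proofs in this section start from the differential inequality satisfied by the bias along an exponential family, as in Hodges and Lehmann \cite{hl}; see also Karlin \cite{karlin}.

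\subsection{Mixing in known directions}

For a subspace $E\subset\R^d$, let $\cP(E)$ be the family of laws of $\theta+U+Z$, where $\theta\in\R^d$, $Z\sim N_d(0,I_d)$, and $U$ is an independent, possibly degenerate, log-concave random vector with values in $E$.

\begin{theorem}\label{thmknown}
Let $\dim E=k$ and $n\geq1$. Then $\bar X$ is inadmissible over $\cP(E)$ if and only if $d\geq k+3$.
\end{theorem}
\noindent{\bf Proof.} If $d-k\geq3$, the projection of $\bar X$ on $E^\perp$ is normal with identity covariance divided by $n$, and the James-Stein estimator \cite{js} improves on it. This is the argument of \cite{ksy,bm}.

For $d-k\leq2$ we use induction on $d$. If $d\leq2$, then $\bar X$ is admissible over the subfamily $\{N_d(\theta,I_d)\}$ by \cite{stein56}, and Lemma \ref{lemadm}{\bf (a)} applies. Let $d\geq3$, so that $k\geq1$. After a rotation, $E=\R\times E'$ with $E'\subset\R^{d-1}$, and $\bar X$ is admissible over $\cP(E')$ by the induction hypothesis. Let $\mathcal Q$ be the set of convolutions of $N(0,1)$ with log-concave laws on $\R$. Then $Q\otimes P'\in\cP(E)$ for all $Q\in\mathcal Q$ and $P'\in\cP(E')$.

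Suppose that $\Delta_P(g)\leq0$ on $\cP(E)$. Separate the first coordinate by writing $g=(g^{(1)},g')$, $\bar X=(\bar X^{(1)},\bar X')$ and $\mu=(\mu^{(1)},\mu')$. With $\Psi(Q,P')=\E_{Q\otimes P'}\{(\bar X^{(1)}-\mu^{(1)})g^{(1)}\}$, we have
\begin{equation}\label{split}
2\Psi(Q,P')+\E_{Q\otimes P'}\big\{2(\bar X'-\mu')^\top g'+\|g\|^2\big\}\leq0 .
\end{equation}

\noindent{\it Step 1: removing a coordinate.} Let $\pi_j$ be probability measures on $\mathcal Q$, each supported on a set of laws with bounded variances. We claim that
\begin{equation}\label{transfer}
\int\Psi(Q,P')\,d\pi_j(Q)\to0\ \ \forall P'\quad\Longrightarrow\quad\int\E_{Q\otimes P'}\|g\|^2\,d\pi_j(Q)\to0\ \ \forall P'.
\end{equation}
Let $g_j$ be the average of $g'$ over the first coordinates of the $n$ observations, with respect to $\int Q^n\,d\pi_j(Q)$. It is a function of the remaining $(d-1)$-dimensional sample, it does not depend on $P'$, and it is square integrable by (\ref{apriori}). Integrating (\ref{split}) and using Jensen's inequality gives $\Delta_{P'}(g_j)\leq-2\int\Psi\,d\pi_j\to0$. By Lemma \ref{lemadm}{\bf (b)}, $\E_{P'}\{(\bar X'-\mu')^\top g_j\}\to0$. Both linear terms in the integrated form of (\ref{split}) thus tend to zero, which proves (\ref{transfer}).

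\smallskip
\noindent{\it Step 2: $g$ is small far away.} Fix $P'$. The function $b(s)=\E_{N(s,1)\otimes P'}\,g^{(1)}$ is bounded by (\ref{apriori}), and $b'(s)=n\Psi(N(s,1),P')$. Let $\pi_j$ be the law of $N(s,1)$ with $s$ uniform on $[-j,j]$. Then $\int\Psi\,d\pi_j=\{b(j)-b(-j)\}/(2jn)\to0$. As this holds for every $P'$, (\ref{transfer}) gives
\begin{equation}\label{cesaro}
\frac1j\int_{-j}^je(s)\,ds\to0,\qquad\text{where }e(s)=\E_{N(s,1)\otimes P'}\|g\|^2 .
\end{equation}

\noindent{\it Step 3: moving far away with a bounded tilt.} For $s\geq1$ and $\beta\in\R$, let $\nu_{s,\beta}$ have the log-concave density proportional to $e^{\beta y-|y|}\,\mathbb I_{[-s,s]}(y)$, and let $Q_{s,\beta}=N(\beta,1)*\nu_{s,\beta}\in\mathcal Q$. Since $e^{\beta z}\phi(z-y)=e^{\beta^2/2}e^{\beta y}\phi(z-y-\beta)$, these laws form, for fixed $s$, a natural exponential family in $\beta$. Hence
\begin{equation}\label{tilt}
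n\int_{-2}^2\Psi(Q_{s,\beta},P')\,d\beta=\E_{Q_{s,2}\otimes P'}\,g^{(1)}-\E_{Q_{s,-2}\otimes P'}\,g^{(1)} .
\end{equation}
Under $\nu_{s,2}$, the distance to the endpoint $s$ has density at most $e^{-z}/(1-e^{-1})$, $z>0$. So the second moment of $Q_{s,2}$ about $s$ is bounded uniformly in $s\geq1$, and by symmetry the same holds for $Q_{s,-2}$ about $-s$.

Let $M>0$. On the cube $\{z\in\R^n:\max_i|z_i\mp s|\leq M\}$, the density of $Q_{s,\pm2}^n$ is at most $1$, and hence at most $\phi(M)^{-n}$ times that of $N(\pm s,1)^n$. Outside the cube we use (\ref{apriori}) with the Cauchy-Schwarz and Chebyshev inequalities. This gives
\[
\E_{Q_{s,\pm2}\otimes P'}\,|g^{(1)}|\leq\phi(M)^{-n}\,e(\pm s)^{1/2}+C'/M,
\]
with $C'$ independent of $s$ and $M$. Average over $s\in[j,2j]$, let $j\to\infty$ using (\ref{cesaro}), and then let $M\to\infty$. In view of (\ref{tilt}), the hypothesis of (\ref{transfer}) holds when $\pi_j$ is the law of $Q_{s,\beta}$ with $(s,\beta)$ uniform on $[j,2j]\times[-2,2]$. Therefore
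\begin{equation}\label{final}
\frac1{4j}\int_j^{2j}\!\!\int_{-2}^2\E_{Q_{s,\beta}\otimes P'}\|g\|^2\,d\beta\,ds\to0 .
\end{equation}
For $|\beta|\leq1/2$ and $s\geq1$, we have $\nu_{s,\beta}([-1,1])\geq e^{-3/2}/2$. The density of $Q_{s,\beta}$ at $z$ is then at least $\frac12e^{-3/2}\phi(|z|+3/2)$, a positive function free of $s$ and $\beta$. Thus (\ref{final}) forces $g=0$ a.e., and $\bar X$ is admissible. \qed

\medskip
The case $k=d$ has a consequence that does not refer to mixtures.

\begin{corollary}\label{corlc}
Let $d,n\geq1$ and $\eta>0$. Let $\mathcal N_\eta$ be the family of all log-concave densities on $\R^d$ within total variation distance $\eta$ of the normal distribution with the same mean and covariance. Then $\bar X$ is admissible over $\mathcal N_\eta$, and over every larger family of absolutely continuous distributions with finite second moments. In particular, it is admissible over all log-concave densities.
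\end{corollary}
\noindent{\bf Proof.} Convolution preserves log-concavity, so the mean of $m$ observations from any $P\in\cP(\R^d)$ has a log-concave density. We first check that it belongs to $\mathcal N_\eta$ for all such $P$ once $m$ is large. Standardized log-concave laws on $\R^d$ have uniformly bounded third moments \cite{lv}. By Lyapunov's theorem, the standardized means converge weakly to $N_d(0,I_d)$ as $m\to\infty$, even if $P$ varies with $m$. For log-concave densities, weak convergence to a density implies convergence in total variation \cite[Proposition 2]{cs}, which gives the assertion.

Fix such an $m$, and suppose that $\Delta_P(g)\leq0$ on $\mathcal N_\eta$. Divide a sample of size $nm$ from $P\in\cP(\R^d)$ into $n$ blocks of size $m$, and apply $\bar X+g$ to the block means. The resulting estimator is at least as good as the overall mean throughout $\cP(\R^d)$. By Theorem \ref{thmknown} and Lemma \ref{lemadm}{\bf (a)}, $g=0$ a.e. The same lemma covers larger families. \qed

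\begin{remark}
For $\eta=0$ the family is that of all normal distributions, over which $\bar X$ is inadmissible when $d\geq3$ and $n$ is large enough \cite{gleser}. By Corollary \ref{corlc}, no such improvement remains valid on $\mathcal N_\eta$ for any $\eta>0$. The proof uses the fact that the variances are not bounded above.
\end{remark}

\subsection{Mixing in an unknown direction}

We now show that the hypotheses of Theorem \ref{thmdom} on the mixing and on $n$ cannot be dropped. Both families below are parametric.

\begin{theorem}\label{thmunknown}
For every $d\geq1$, $\bar X$ is admissible over $\{MMN_d(\theta,a,I_d,\mathcal L):\theta,a\in\R^d\}$ in each of the following cases:
\begin{enumerate}
\item[{\bf (a)}] $n\geq1$, and $\mathcal L$ is Bernoulli$(p)$ with $p\in(0,1)$ unknown;
\item[{\bf (b)}] $n=1$, and $\mathcal L$ is the standard exponential distribution.
\end{enumerate}
\end{theorem}
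\noindent{\bf Proof.} Suppose that $\Delta_P(g)\leq0$ on the family, and let $G(\theta)$ be the mean of $g$ under sampling from $N_d(\theta,I_d)$. Here $C$ denotes constants depending only on $d$ and $n$. By (\ref{apriori}) and differentiation under the integral, $G$ is smooth, and $G$ and $\nabla G$ are bounded by $C$. The normal case $a=0$ gives
\begin{equation}\label{ricc}
\|G(\theta)\|^2\leq\E_{N_d(\theta,I_d)}\|g\|^2\leq-\frac2n\dv G(\theta).
\end{equation}
It therefore suffices to show that $\dv G\equiv0$. By (\ref{ricc}) and the divergence theorem,
\begin{equation}\label{ball}
\int_{\|\theta\|\leq y}\|G(\theta)\|^2\,d\theta\leq Cy^{d-1},\qquad y>0 .
\end{equation}

\noindent{\bf (a)} Fix $\theta$ and take $a=Lu$, with $\|u\|=1$ and $L\geq2$. Let $N$ be the number of mixing variables equal to $1$, so that $\bar X-\mu=(N/n-p)Lu+\bar Z$. The numbers $b_l=\E(u^\top g\,|\,N=l)$ do not depend on $p$, and
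\[
b(p)=\E_p(u^\top g)=\sum_{l=0}^n\binom nl p^l(1-p)^{n-l}\,b_l
\]
satisfies $\E_p\{(N-np)u^\top g\}=p(1-p)b'(p)$. Since $2\bar Z^\top g+\|g\|^2\geq-\|\bar Z\|^2$, the inequality $\Delta_P(g)\leq0$ implies
\begin{equation}\label{bern}
2L\,p(1-p)\,b'(p)\leq d .
\end{equation}
From (\ref{apriori}) with $p=1/2$ we get $\max_l|b_l|\leq CL$, and so $|b'|\leq CL$ on $[0,1]$. Using (\ref{bern}) on $[L^{-2},1-L^{-2}]$ and the latter bound elsewhere, we obtain
\[
u^\top G(\theta+Lu)-u^\top G(\theta)=b(1)-b(0)\leq\frac{2d\log L+C}{L}\,.
\]
Suppose that $\alpha=\|G(\theta)\|>0$. Then $\|G(\theta+Lu)\|\geq\alpha/4$ for all large $L$, uniformly over the spherical cap $\{u:u^\top G(\theta)\leq-\alpha/2\}$. The left side of (\ref{ball}) then grows at least like $y^d$, a contradiction. Hence $G\equiv0$.

\smallskip
\noindent{\bf (b)} Let $\xi(y)$ be the average of $-u^\top G(yu)$ over unit vectors $u$. By the divergence theorem, $y^{d-1}\xi(y)$ is a positive multiple of $-\int_{\|\theta\|\leq y}\dv G$. Thus $0\leq\xi(y)\leq C\min(y,1)$, and the average of $-\dv G(yu)$ over $u$ is $\xi'(y)+(d-1)\xi(y)/y$. Put $\hat\xi(s)=\int_0^\infty e^{-sy}\xi(y)\,dy$. By (\ref{ball}), $\int_y^{2y}\xi^2\leq C$ for all $y$. Hence $\int_0^y\xi\leq C\sqrt y$, and $s\hat\xi(s)\to0$ as $s\to0$.

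Take $\theta=0$ and $a=u/s$. Conditioning on the mixing variable and dropping the term $\|g\|^2$ from $\Delta_P(g)\leq0$, we get
\[
\int_0^\infty se^{-sy}\big\{(y-1/s)\,u^\top G(yu)+\dv G(yu)\big\}\,dy\leq0 .
\]
Averaging over $u$ and integrating by parts gives, for $s\leq1/2$,
\[
\frac{d}{ds}\{s\hat\xi(s)\}\leq s^2\hat\xi(s)+(d-1)s\int_0^\infty e^{-sy}\,\frac{\xi(y)}y\,dy\leq Cs\log(1/s).
\]
Integration from $0$ yields $\hat\xi(s)\leq Cs\log(1/s)$. Letting $s\to0$, we find $\int_0^\infty\xi=0$, so $\xi\equiv0$. Since $\dv G\leq0$, it follows that $\dv G\equiv0$. \qed

\begin{remark}
No estimator dominates $\bar X$ on $\bigcup_\kappa\cP_\kappa$, so the estimator of Theorem \ref{thmdom} must depend on $\kappa$. Indeed, a Bernoulli variable plus an independent uniform variable on $(-h,h)$ has its law in some $\mathcal M_\kappa$. As $h\to0$, the mean of the MMN distribution stays fixed, while its variances and its density converge. By Fatou's lemma, $\Delta_P(g)\leq0$ passes to the limit, and part {\bf (a)} applies.
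\end{remark}

\subsection{The critical dimension}

\begin{corollary}\label{cormain}
Let $\cP$ be $\cP_{lc}$, or $\cP_\kappa$ with $\kappa\geq4$, and let $\gamma>0$. The following are equivalent:
\begin{enumerate}
\item[{\bf (i)}] $d\geq4$ and $n\geq2$;
\item[{\bf (ii)}] $\bar X$ is inadmissible over $\cP$ under quadratic loss;
\item[{\bf (iii)}] the predictive density $N_d(\bar X,\gamma I_d)$ is dominated over $\cP$, under KL loss, by a plug-in density $N_d(\delta,\gamma I_d)$.
\end{enumerate}
\end{corollary}
\noindent{\bf Proof.} Theorem \ref{thmdom} and Lemma \ref{lemlc} show that {\bf (i)} implies {\bf (ii)}. The family $\cP$ contains $\cP(E)$ for every line $E$, as well as the family of Theorem \ref{thmunknown}{\bf (b)}. If $d\leq3$ or $n=1$, admissibility over $\cP$ thus follows from Theorem \ref{thmknown} or Theorem \ref{thmunknown}{\bf (b)}, together with Lemma \ref{lemadm}{\bf (a)}. Lemma \ref{lempred}{\bf (a)} gives the equivalence of {\bf (ii)} and {\bf (iii)}. \qed

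\section{Illustrations}

\begin{example} (Mixing distributions)
\begin{enumerate}
\item[{\bf (A)}] The half-normal density is log-concave, as are the Gamma densities with shape at least $1$ and the $\sqrt{\chi^2_\nu}$ densities with $\nu\geq1$. For $d\geq4$ and $n\geq2$, the estimator (\ref{est}) tuned for $\kappa=4$ therefore dominates $\bar X$ simultaneously in all the corresponding models of \cite{bm}, for every $\theta$ and $a$.
\item[{\bf (B)}] No moment beyond the second is needed. By the proof of Lemma \ref{lemlc}, a unimodal law whose standardized density is bounded by $b$ belongs to $\mathcal M_\kappa$ with $\kappa=1+(1+\sqrt3)b$. This covers lognormal mixing, and Student or Pareto mixing with finite variance.
\end{enumerate}
\end{example}

\begin{example} (Half-sample means)
Let $d\geq4$, $P\in\cP_{lc}$ and $n=2m$. The two half-sample means, multiplied by $\sqrt m$, form a sample of size two from a member of $\cP_{lc}$ with mean $\sqrt m\,\mu$ and the same $\tau$. Apply (\ref{est}) to this pair and divide by $\sqrt m$. By Theorem \ref{thmdom}, the resulting estimator $\delta$ satisfies
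\[
\frac{R(P,\delta)}{R(P,\bar X)}\leq1-\frac{c_0\,\varepsilon}{2(d+\tau^2)(1+m\|\mu\|^2+\tau^2)^{5/3}}\,.
\]
The relative gain at the origin thus does not vanish as $n\to\infty$.
\end{example}

\begin{example} (A misspecified skew-normal predictive density)
Suppose that one predicts with a working skew-normal model having perturbation vector $a_0$. By \cite{bm}, the minimum risk equivariant density based on $\bar X$ is $q(y-\bar X)$, where $q$ is the $MMN_d(0,a_0,(1+1/n)I_d,\mathcal L_3)$ density and $\mathcal L_3$ is the law of $V_0-n^{-1}\sum_{i=1}^nV_i$ for independent half-normal $V_i$. A half-normal variable is a $1$-Lipschitz function of a standard normal one, so $\E e^{t(V-\E V)}\leq e^{t^2/2}$. Lemma \ref{lempred}{\bf (b)} therefore applies with $\gamma=(1+1/n)(1+\|a_0\|^2)$. Under the conditions of Theorem \ref{thmdom} and with $g=\delta_{K,\varepsilon}-\bar X$, the density $\hat q_g$ has strictly smaller KL risk than $q(\cdot-\bar X)$ at every $P\in\cP_\kappa$. This holds whether or not the working perturbation vector and mixing distribution are correct.
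\end{example}

\section*{Concluding remarks}

With $\Sigma$ known and an unknown log-concave mixing distribution, the bound $d\geq4$ of \cite{ksy,bm} is the exact threshold for improving on the sample mean. Two observations suffice to attain it without knowing $a$. Richer mixing, either by two-point laws or by log-concave laws in all directions, removes Stein's phenomenon in every dimension.

Some questions remain. Like Stein's original theorem, Theorem \ref{thmdom} gives the form of an improvement but no numerical range for its constants, and we have not tried to maximize the gain. The admissibility statement for prediction is restricted to normal plug-in densities. Finally, we do not know the exact threshold for scalar log-concave mixing when $\Sigma$ is unknown, or for log-concave mixing on an unknown subspace of dimension $k\geq2$. Theorem \ref{thmknown} gives the lower bounds $4$ and $k+3$ for these two problems.

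\section*{Appendix}

\begin{lemma}\label{lemapp}
\begin{enumerate}
\item[{\bf (a)}] Let $M(x,w)=\jb{x}^{\alpha_1}\jb{w}^{\alpha_2}\rho(x,w)^{\alpha_3}$, with real exponents, and let $Z_1,Z_2$ be independent $N_d(0,I_d)$ vectors. There exist $c,C>0$, depending only on $d$ and the exponents, such that
\[
c\,M(x,w)\leq\E\,M(x+Z_1,\,w+Z_1-Z_2)\leq C\,M(x,w)\qquad\text{for all }x,w .
\]
\item[{\bf (b)}] For $j=1,2$ and $m=0,1,2$, every partial derivative of $F_j$ of order $m$ in $(x,w)$ is bounded in norm by $C\jb{x}^{-1-m/3}\rho^{-j}$.
\end{enumerate}
\end{lemma}
\noindent{\bf Proof.} {\bf (a)} Each of $\jb{x}$, $\jb{w}$ and $\rho^{1/2}$ is at least $1$ and is $1$-Lipschitz on $\R^{2d}$. A shift by $z\in\R^{2d}$ therefore multiplies it by a factor between $(1+\|z\|)^{-1}$ and $1+\|z\|$. The result follows because normal vectors have moments of all orders.

{\bf (b)} Derivatives of order $m$ of $x/\jb{x}^2$ are bounded by $C\jb{x}^{-1-m}$. We have $\|\nabla\rho\|\leq2\rho^{1/2}$, and the second derivatives of $\rho$ are bounded. So derivatives of $\rho^{-j}$ of order $m\leq2$ are bounded by $C\rho^{-j-m/2}$. Both $\jb{x}$ and $\rho^{1/2}$ are at least $\jb{x}^{1/3}$, and the product rule gives the result. \qed

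\end{document}
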